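# Strong Approximate Consistency of Nyström Kernel Selection: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate kernel selection evaluates a selection criterion on an approximation of the kernel matrix. Ding et al. (2019) state that, under an eigen-gap assumption, their adaptive Nyström algorithm has expected criterion error $O(l^{\rho-1/2})$ on $l$ examples, where $\rho<1/2$. Their statement leaves two inputs free: the initial distribution and the batch size $s$. We give a short, elementary proof of their exact bound when $s=\Omega(\sqrt l)$ and the first batch is volume sampled from the leading eigenvectors. For bounded kernels, a uniform first batch of this size also suffices. In both cases the error is $O(l^\rho/s)$, which gains a factor $\sqrt l$ when $s$ is proportional to $l$. The proof needs no analysis of the adaptive rounds. We also show that the unrestricted statement is false. It fails for $s$-column volume sampling, and for $s=o(\sqrt l)$ no initial distribution gives the bound for all kernels satisfying the assumptions.

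## Introduction

The accuracy of a kernel method depends on the choice of kernel, and comparing candidates through their full kernel matrices is expensive. Approximate kernel selection uses cheaper matrices in their place. It is called strongly approximately consistent if the resulting error in the selection criterion vanishes as the number of examples grows (Ding and Liao 2014).

Ding et al. (2019) proposed a Nyström algorithm that samples columns in adaptive batches of size $s$. Their Theorem 1 asserts strong approximate consistency at an explicit rate. Its proof sketch combines a theorem on volume sampling (Deshpande and Rademacher 2010) with a theorem on adaptive sampling (Deshpande et al. 2006). Both concern projection onto the sampled columns. The sketch transfers them to the rank-$k$ Nyström matrix, and then assumes that further columns can only reduce the error. Neither step is valid in general.

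In fact the theorem is false as printed, so we do not prove it verbatim. We keep its algorithm, its two assumptions and its error bound, and we specify the two inputs that it leaves free.

Our proof rests on one observation. The Nyström residual is positive semidefinite, and it is small on two subspaces: the vectors supported on the sample, and the vectors orthogonal to the leading eigenvectors. After a good first batch, every vector splits stably into one vector of each kind. Later batches cannot spoil this splitting.

This paper makes three contributions. First, we prove the bound of Ding et al. for $s=\Omega(\sqrt l)$ and a first batch volume sampled from the leading eigenvectors. The only tools are eigenvalue interlacing, the Cauchy–Binet formula and Cramer's rule. Second, for bounded kernels and the same batch sizes, we obtain the bound from a uniform first batch. Finally, we give counterexamples showing that the initial distribution must be restricted, and that the order $\sqrt l$ cannot be lowered under the original assumptions.

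## Related Work

Additive error bounds for the rank-$k$ Nyström approximation go back to Drineas and Mahoney (2005). Mahdavi, Yang, and Jin (2012) improved the Frobenius bound under a large eigen-gap, using operator concentration and eigenspace perturbation. These analyses assume that all columns come from a fixed distribution.

The closest precursor of our argument is due to Gittens (2011), building on Halko, Martinsson, and Tropp (2011). It bounds the error of the *untruncated* Nyström approximation through the sampled rows of the leading eigenvectors. For cores truncated at a threshold, related bounds appear in Chiu and Demanet (2013) and Bucci, Nakatsukasa, and Park (2025). The latter use an oblique projection of the same kind as our splitting.

We reprove three known ingredients. The expectation bound for volume sampling is Lemma 3.9 of Avron and Boutsidis (2013). The passage from matrix error to criterion error is the resolvent argument of Cortes, Mohri, and Talwalkar (2010), also used by Ding et al. (2019). The random sparsification in Theorem 2 is Maurey's empirical method (Pisier 1981).

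Our counterexamples borrow two ideas. Pourkamali-Anaraki and Becker (2019) showed that truncating the core can keep the wrong eigenvector, and that extra columns can increase the error. Wang and Zhang (2013) derived Nyström lower bounds from combinations of the identity and the all-ones matrix.

Relative to these works, we add a short inequality for the rank-$k$ truncation that survives any enlargement of the sample. We also show that both known failure mechanisms occur in actual runs of the adaptive algorithm.

## Notations and Preliminaries

The training set is $\{(\boldsymbol x_i,y_i)\}_{i=1}^l$, with $\boldsymbol x_i\in\mathcal X\subseteq\mathbb R^d$ and $|y_i|\le M$. A continuous positive definite kernel $\kappa$ gives the matrix $\mathbf K=[\kappa(\boldsymbol x_i,\boldsymbol x_j)]$, with eigenvalues $\lambda_1(\mathbf K)\ge\dots\ge\lambda_l(\mathbf K)$. For a rank parameter $k$, we write
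$$\lambda=\lambda_{k+1}(\mathbf K),$$
and we let $\mathbf U\in\mathbb R^{l\times k}$ hold orthonormal eigenvectors for the $k$ largest eigenvalues. The rows of $\mathbf U$ indexed by $S$ form $\mathbf U_S$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ denotes the positive semidefinite order.

## Approximate Kernel Selection

For a regularization parameter $\mu>0$, the selection criterion is the optimal regularized square loss,
$$\mathcal C(\mathbf K)=\mu\,\boldsymbol y^{\mathrm T}(\mathbf K+\mu l\mathbf I)^{-1}\boldsymbol y .$$
An approximate method ranks the candidate kernels by $\mathcal C(\tilde{\mathbf K})$, where $\tilde{\mathbf K}$ approximates $\mathbf K$. The following notion is from Ding and Liao (2014) and Ding et al. (2019).

**Definition 1.** A randomized method has *strong approximate consistency* if $\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\le\varepsilon(l)$ for some $\varepsilon(l)$ tending to $0$ as $l\to\infty$.

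## Nyström Approximate Kernel Selection

For an index set $\mathcal I$, let $\mathbf C$ consist of the corresponding columns of $\mathbf K$, and let $\mathbf D$ be the corresponding principal submatrix. Let $\mathbf D_k$ retain the $k$ leading eigenpairs of $\mathbf D$. The Nyström approximation is
$$\tilde{\mathbf K}=\mathbf C\mathbf D_k^\dagger\mathbf C^{\mathrm T}.$$
For each candidate kernel, Ding et al. (2019) choose $c$ columns as follows, where $s$ divides $c$.

**Algorithm 1.**

1. Draw a set $S$ of $s$ indices from an initial distribution $\mathcal D_0$, and put $\mathcal I=S$.
2. Repeat the following $c/s-1$ times. Weight each $i\notin\mathcal I$ by the squared norm of row $i$ of $(\mathbf C-\mathbf C\mathbf D_k^\dagger\mathbf D)\circ\boldsymbol y\boldsymbol y_\nu^{\mathrm T}$. Draw $s$ indices without replacement according to these weights, and add them to $\mathcal I$.
3. Return $\mathcal C(\tilde{\mathbf K})$.

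Here $\circ$ is the entrywise product, and $\boldsymbol y_\nu$ holds the first $\nu=|\mathcal I|$ labels. For classification, the labels in Step 2 are divided by their class sizes. The original algorithm is undefined when all weights vanish, and we let the sampling stop in that case. Only Theorem 3(ii) uses this convention. Our upper bounds use nothing about Step 2 except that $S\subseteq\mathcal I$.

The assumptions are those of Ding et al., with one implicit constant named $b$.

**Assumption 1.** For some $\rho\in(0,1/2)$, we have $\lambda_k(\mathbf K)=\Omega(l/c^\rho)$ and $\lambda_{k+1}(\mathbf K)\le b\,l/c^{1-\rho}$.

**Assumption 2.** The rank $k$ is constant, and $c=rl$ for a small fixed ratio $r$.

Their Theorem 1 asserts that, for some constant $\tau$,
$$\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\le\tau\sqrt{\frac{k(k+1)M^8+sM^4}{s\mu^2r^{2-2\rho}}}\;\frac{\sqrt{l-k}}{l^{1-\rho}}. \tag{1}$$
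The right side is $\Theta(l^{\rho-1/2})$, uniformly in $s$, so it tends to $0$.

Their sketch draws the first batch by volume sampling, and the dimension of the volume matters. By *$s$-column volume sampling* we mean $\Pr(S)\propto\det(\mathbf C^{\mathrm T}\mathbf C)$, where $\mathbf C$ holds the columns indexed by $S$. This is the distribution of Deshpande and Rademacher (2010) for $s$ columns. By *rank-$k$ volume sampling* we mean
$$\Pr(S)\propto\det(\mathbf U_S^{\mathrm T}\mathbf U_S),\qquad |S|=s .$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $s>k$, and that $\mathcal D_0$ is rank-$k$ volume sampling. Then Algorithm 1 satisfies*
$$\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\le\frac{10kbM^2}{\mu c^{1-\rho}}\cdot\frac{l-k}{s-k}=O\!\left(\frac{l^\rho}{s}\right). \tag{2}$$
*In particular, if $s-k\ge\theta\sqrt l$ for a constant $\theta>0$, then (1) holds with $\tau=10kb/\theta$.*

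The complete proof is in the Appendix, and it does not use the lower bound on $\lambda_k(\mathbf K)$. For the batch size $s=0.1c$ used in the experiments of Ding et al., (2) is $O(l^{\rho-1})$.

Both kinds of volume sampling need access to the whole kernel matrix. For bounded kernels, such as the Gaussian, this cost can be avoided.

**Theorem 2.** *Suppose that $\kappa(\boldsymbol x,\boldsymbol x)\le\kappa_0$ on $\mathcal X$, and that $S$ contains a uniformly distributed $t$-element subset of $\{1,\dots,l\}$, where $t\ge1$. Then Algorithm 1 satisfies*
$$\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\le\frac{3kM^2(\lambda+\kappa_0)}{\mu t}.$$
*If also Assumptions 1 and 2 hold, $l\ge2k$ and $t\ge\theta\sqrt l$ with $\theta>0$, then (1) holds with $\tau=5k(b+\kappa_0)/\theta$.*

A uniform first batch has $t=s$. Theorem 2 also covers another reading of the original sketch, in which $k$ columns are volume sampled and the batch is completed uniformly. Indeed, if we complete it by scanning an independent random permutation, the first $t=s-k$ entries of that permutation all lie in $S$.

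## Counterexample Studies

We now show that both inputs have to be restricted.

**Theorem 3.** *Fix $\mu>0$, $\rho\in(0,1/2)$ and $r\le1/4$, and put $\beta=\mu/(4(1+\mu)^2)$. Let $k=1$ and let all labels equal $1$. Let $l$ be even, let $c=rl\ge3$ be an integer, and let $s\ge2$ divide $c$. Each statement below holds for some positive definite $\mathbf K$ satisfying Assumption 1 with constants depending only on $r$.*

*(i) The diagonal entries of $\mathbf K$ are at most $2$, and Algorithm 1 with $s$-column volume sampling has*
$$\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\ge\beta/2 .$$

*(ii) For every first batch, every run of Algorithm 1 (stopped if all weights vanish) has*
$$|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\ge\frac\beta2\cdot\frac{l^\rho}{s+l^\rho}.$$

Part (i) contradicts (1), and even convergence to zero, for batch sizes including $s=0.1c$. Part (ii) contradicts (1) for every $\mathcal D_0$ when $s=o(\sqrt l)$. It also shows that the order $l^\rho/s$ in Theorem 1 is optimal for $s\ge l^\rho$. The diagonal in part (ii) grows with $l$, as the original assumptions allow. We do not claim that the threshold $\sqrt l$ is necessary for bounded kernels.

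Letting $\tau$ depend on the kernel does not rescue (1). Given a sequence of these matrices, realize them as Gram matrices in mutually orthogonal subspaces of a Hilbert space, and list all the vectors as $\phi(1),\phi(2),\dots$. The single kernel $\kappa(i,j)=\langle\phi(i),\phi(j)\rangle$ on $\mathcal X=\mathbb N\subset\mathbb R$ then produces every matrix in the sequence.

## Conclusions

We gave an elementary proof of the bound of Ding et al. (2019) for batches of size $\Omega(\sqrt l)$, starting from rank-$k$ volume sampling or, for bounded kernels, from uniform sampling. Without restrictions on the batch size and the initial distribution, the bound is false. In both positive results, the guarantee comes from the first batch alone. It would be interesting to find conditions under which the adaptive rounds provably improve the rate.

## Appendix: Proof of Theorem 1

Write $\mathbf R=\mathbf K-\tilde{\mathbf K}$.

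**Lemma 1.** *For every index set $\mathcal I$, we have $0\preceq\mathbf R\preceq\mathbf K$ and*
$$|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\le\frac{M^2}{\mu l}\|\mathbf R\|. \tag{3}$$
*Moreover, for every $\boldsymbol w\in\mathbb R^l$ and every $\boldsymbol z$ supported on $\mathcal I$,*
$$\boldsymbol w^{\mathrm T}\mathbf R\boldsymbol w\le2\lambda\|\boldsymbol z\|^2+2(\boldsymbol w-\boldsymbol z)^{\mathrm T}\mathbf K(\boldsymbol w-\boldsymbol z). \tag{4}$$

*Proof.* Let $\mathbf F$ hold the columns of $\mathbf K^{1/2}$ indexed by $\mathcal I$. Since $\mathbf F^{\mathrm T}\mathbf F=\mathbf D$ and $\mathbf D_k^\dagger\mathbf D\mathbf D_k^\dagger=\mathbf D_k^\dagger$, the matrix $\mathbf P=\mathbf F\mathbf D_k^\dagger\mathbf F^{\mathrm T}$ is an orthogonal projector. Hence $\mathbf R=\mathbf K^{1/2}(\mathbf I-\mathbf P)\mathbf K^{1/2}$ lies between $0$ and $\mathbf K$.

Next,
$$\mathcal C(\tilde{\mathbf K})-\mathcal C(\mathbf K)=\mu\,\boldsymbol y^{\mathrm T}(\tilde{\mathbf K}+\mu l\mathbf I)^{-1}\mathbf R\,(\mathbf K+\mu l\mathbf I)^{-1}\boldsymbol y .$$
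Each inverse has norm at most $1/(\mu l)$, and $\|\boldsymbol y\|^2\le lM^2$. This gives (3).

The principal submatrix of $\mathbf R$ on $\mathcal I$ is $\mathbf D-\mathbf D_k$, whose norm is at most $\lambda$ by interlacing. Thus $\boldsymbol z^{\mathrm T}\mathbf R\boldsymbol z\le\lambda\|\boldsymbol z\|^2$. Since $\mathbf R\succeq0$,
$$\boldsymbol w^{\mathrm T}\mathbf R\boldsymbol w\le2\boldsymbol z^{\mathrm T}\mathbf R\boldsymbol z+2(\boldsymbol w-\boldsymbol z)^{\mathrm T}\mathbf R(\boldsymbol w-\boldsymbol z),$$
and $\mathbf R\preceq\mathbf K$ gives (4). ∎

*Proof of Theorem 1.* The matrix $\mathbf G=\mathbf U_S^{\mathrm T}\mathbf U_S\preceq\mathbf I$ is invertible with probability one. Put $g=\operatorname{tr}\mathbf G^{-1}\ge1$.

Given a unit vector $\boldsymbol w$, let $\boldsymbol z$ equal $\mathbf U_S\mathbf G^{-1}\mathbf U^{\mathrm T}\boldsymbol w$ on $S$ and zero elsewhere. Then
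$$\mathbf U^{\mathrm T}(\boldsymbol w-\boldsymbol z)=0,\qquad\|\boldsymbol z\|^2=\boldsymbol w^{\mathrm T}\mathbf U\mathbf G^{-1}\mathbf U^{\mathrm T}\boldsymbol w\le g .$$
It follows that $(\boldsymbol w-\boldsymbol z)^{\mathrm T}\mathbf K(\boldsymbol w-\boldsymbol z)\le\lambda(1+\sqrt g)^2\le4\lambda g$. By (4), for every $\mathcal I\supseteq S$,
$$\|\mathbf R\|\le10\lambda g. \tag{5}$$

It remains to average $g$. If $\mathbf V\in\mathbb R^{l\times j}$ has orthonormal columns and $0\le j\le s$, two applications of Cauchy–Binet give
$$\sum_{|S|=s}\det(\mathbf V_S^{\mathrm T}\mathbf V_S)=\sum_{|S|=s}\ \sum_{T\subseteq S,\,|T|=j}(\det\mathbf V_T)^2=\binom{l-j}{s-j},$$
where an empty determinant is $1$. The case $\mathbf V=\mathbf U$ is the normalizing constant of $\mathcal D_0$. By Cramer's rule, $g\det\mathbf G$ is the sum of $\det(\mathbf V_S^{\mathrm T}\mathbf V_S)$ over the $k$ matrices $\mathbf V$ obtained by deleting one column of $\mathbf U$. These determinants are nonnegative for every $S$, so
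$$\mathbb E g\le k\,\frac{\binom{l-k+1}{s-k+1}}{\binom{l-k}{s-k}}=k\,\frac{l-k+1}{s-k+1}\le k\,\frac{l-k}{s-k}. \tag{6}$$

Combining (3), (5), (6) and $\lambda\le bl/c^{1-\rho}$ proves (2). If $s-k\ge\theta\sqrt l$, the bound in (2) is at most
$$\frac{10kb}{\theta}\cdot\frac{M^2}{\mu r^{1-\rho}}\cdot\frac{\sqrt{l-k}}{l^{1-\rho}}.$$
The middle factor is at most the first square root in (1), which proves (1). ∎

## Appendix: Proof of Theorem 2

Let $T\subseteq S$ be the uniform $t$-element subset. For a fixed unit vector $\boldsymbol w$, let $\boldsymbol z$ equal $(l/t)\boldsymbol w$ on $T$ and zero elsewhere. Then $\mathbb E\boldsymbol z=\boldsymbol w$ and $\mathbb Ez_i^2=(l/t)w_i^2$. For $i\ne j$ we have $\mathbb Ez_iz_j=\gamma w_iw_j$, where $\gamma=\frac{l(t-1)}{t(l-1)}\in[0,1]$. Therefore
$$\mathbb E(\boldsymbol w-\boldsymbol z)^{\mathrm T}\mathbf K(\boldsymbol w-\boldsymbol z)=(\gamma-1)\boldsymbol w^{\mathrm T}\mathbf K\boldsymbol w+\Big(\frac lt-\gamma\Big)\sum_iw_i^2K_{ii}\le\frac{l\kappa_0}t .$$
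By (4), $\mathbb E\,\boldsymbol w^{\mathrm T}\mathbf R\boldsymbol w\le2l(\lambda+\kappa_0)/t$.

Put $\mathbf Q=\mathbf I-\mathbf U\mathbf U^{\mathrm T}$. From $\mathbf R=\mathbf R^{1/2}(\mathbf U\mathbf U^{\mathrm T}+\mathbf Q)\mathbf R^{1/2}$ and $\mathbf R\preceq\mathbf K$, we get
$$\|\mathbf R\|\le\|\mathbf U^{\mathrm T}\mathbf R\mathbf U\|+\|\mathbf Q\mathbf R\mathbf Q\|\le\operatorname{tr}(\mathbf U^{\mathrm T}\mathbf R\mathbf U)+\lambda .$$
Applying the preceding estimate to each column of $\mathbf U$ gives $\mathbb E\|\mathbf R\|\le3kl(\lambda+\kappa_0)/t$. Now (3) proves the first claim.

The second claim follows from $\lambda+\kappa_0\le(b+\kappa_0)l/c^{1-\rho}$, from $l/t\le\sqrt{2(l-k)}/\theta$, and from $3\sqrt2<5$. ∎

## Appendix: Proof of Theorem 3

**The matrices.** Split the indices into blocks $A$ and $B$, each of size $m=l/2$. Let $\mathbf J$ be the $m\times m$ all-ones matrix, and let $\boldsymbol\Delta=\operatorname{diag}(1/m,2/m,\dots,1)$. For $0<a\le l^\rho$, define
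$$\mathbf K=\begin{pmatrix}\mathbf J+a\mathbf I&0\\0&(\mathbf J+\boldsymbol\Delta)/(c-1)\end{pmatrix}.$$
This matrix is positive definite, with
$$\lambda_1(\mathbf K)\ge l/2,\qquad\lambda_2(\mathbf K)\le\max\Big\{a,\frac{m+1}{c-1}\Big\}\le\frac2r\,l^\rho .$$
So Assumption 1 holds with $b=2/r$. Note also that $a\le m$ and $c\le m/2$.

Write $n=|\mathcal I\cap A|$ and $n'=|\mathcal I\cap B|$. If $n\ge1$, the $A$-block of $\mathbf D$ has the simple leading eigenvalue $n+a$, with a constant eigenvector. The $B$-block of $\mathbf D$ has norm at most $(n'+1)/(c-1)$. Let $\boldsymbol v$ be a unit leading eigenvector of $\mathbf D$, so that
$$\tilde{\mathbf K}=(\mathbf C\boldsymbol v)(\mathbf C\boldsymbol v)^{\mathrm T}/\lambda_1(\mathbf D).$$

**The adaptive rounds never sample from $A$.** The weights are proportional to the squared row norms of $\mathbf C(\mathbf I-\boldsymbol v\boldsymbol v^{\mathrm T})$. An unsampled index therefore has weight zero exactly when its row of $\mathbf C$ is a multiple of $\boldsymbol v^{\mathrm T}$. At the start of a round, $2\le|\mathcal I|\le c-2$, and there are two cases.

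- If $n\ge1$, the $B$-block of $\mathbf D$ has norm below $1$. So $\boldsymbol v$ is constant on $\mathcal I\cap A$ and zero elsewhere. Unsampled rows in $A$ are multiples of $\boldsymbol v^{\mathrm T}$. Unsampled rows in $B$ are orthogonal to $\boldsymbol v$, and are nonzero if $n'\ge1$.
- If $n=0$, the rows in $A$ vanish, and unsampled rows in $B$ are constant and nonzero. The vector $\boldsymbol v$ is not constant, because $\mathbf D$ has distinct row sums.

Thus, if $S$ meets $B$, all rounds are completed and sample only from $B$. If $S\subseteq A$, nothing is added. In either case $n=|S\cap A|\le s$ at the end.

**The criterion error.** In both parts below, the final $\boldsymbol v$ is supported in one block, so $\tilde{\mathbf K}$ is block diagonal. Since $\tilde{\mathbf K}\preceq\mathbf K$, block $B$ contributes a nonnegative amount to $\mathcal C(\tilde{\mathbf K})-\mathcal C(\mathbf K)$.

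Let $\tilde{\mathbf K}_{AA}$ be the $A$-block, and put $q=\mathbf 1^{\mathrm T}\tilde{\mathbf K}_{AA}\mathbf 1/m\le m+a$. By Cauchy–Schwarz, $\mathbf 1^{\mathrm T}(\tilde{\mathbf K}_{AA}+\mu l\mathbf I)^{-1}\mathbf 1\ge m/(q+\mu l)$. Using $m+a+\mu l\le2m(1+\mu)$, we obtain
$$\mathcal C(\tilde{\mathbf K})-\mathcal C(\mathbf K)\ge\frac{\mu m}{q+\mu l}-\frac{\mu m}{m+a+\mu l}\ge\beta\Big(1-\frac q{m+a}\Big). \tag{7}$$

**Part (i).** The volume $\det(\mathbf C^{\mathrm T}\mathbf C)$ of a first batch $S$ is continuous in $a$. At $a=0$ it vanishes if $|S\cap A|\ge2$, because two columns coincide, and it is positive if $S\subseteq B$. We can therefore choose $a\in(0,1/(mc))$ so that $|S\cap A|\le1$ with probability at least $1/2$.

On this event $S$ meets $B$, so the run ends with $n\le1$ and $n'\ge c-1$. Testing the $B$-block of $\mathbf D$ on a constant vector shows that its leading eigenvalue is at least
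$$\frac{n'+1/m}{c-1}\ge1+\frac1{m(c-1)}>1+a .$$
Hence $\boldsymbol v$ is supported in $B$, and $q=0$. By (7), the error is at least $\beta$ on this event, which proves (i).

**Part (ii).** Take $a=l^\rho\ge1$. If $n=0$, then $q=0$, and (7) gives the claim.

If $n\ge1$, then $n+a\ge2>c/(c-1)\ge(n'+1)/(c-1)$. So we may take $\boldsymbol v$ equal to $1/\sqrt n$ on $\mathcal I\cap A$ and zero elsewhere. The entries of $\mathbf C\boldsymbol v$ sum to $(m+a)\sqrt n$, and therefore
$$q=\frac{(m+a)^2n}{m(n+a)},\qquad1-\frac q{m+a}=\frac{a(m-n)}{m(n+a)}\ge\frac a{2(s+a)},$$
where we used $n\le s\le m/2$. Now (7) proves (ii). ∎
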